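\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathsf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Exponential Communication Advantage for\\
Quantum Domain Decomposition in High-Contrast Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a finite element problem is shared between processors, each iteration of a
domain decomposition solver transmits all the interface values. One may ask whether
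quantum processors can transmit much less, and whether a better classical algorithm
could do the same.

In this work, we answer both questions for two overlapping subdomains with mesh size
$h$. Only communication is counted. The Additive Schwarz preconditioner is assumed to
give a condition number at most $\kappa$, and the task is to compute a normalized
linear functional of the solution with precision $\epsilon\le1/100$. Let
$q=\sqrt\kappa\,\ln(1/\epsilon)$. First, we show that quantum domain decomposition
needs $\OO(q\epsilon^{-1}\log(1/h))$ qubits. Second, we consider plane anisotropic
elasticity with a contrast polynomial in $1/h$. For $\kappa$ above an absolute
constant, we prove that every randomized classical protocol needs
$\Omega(h^{-1+\OO(1/q)})$ bits in the worst case. This exponential separation is
unconditional, the lower bound also holds for the exact solution of the differential
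equation, and the form of its exponent is sharp. Finally, we show that a discrete
maximum principle removes the separation: for the Poisson problem with a scalar
coefficient of any contrast, $\mathrm{poly}(\kappa,1/\epsilon)\log(1/h)$ classical
bits suffice.
\end{abstract}

\tableofcontents

\section{Introduction}

Quantum linear system solvers handle vectors of dimension $\NN$ with about $\log\NN$
qubits. This has made the finite element method a natural candidate for an exponential
quantum advantage, but in two or three space dimensions such an advantage has been hard
to find. For smooth solutions, the speedup of these solvers is only polynomial once the
precision is accounted for \cite{MP}. Deiml and Peterseim \cite{DP} removed the mesh
dependence of the condition number with a multilevel preconditioner, and their method
has been applied to heterogeneous media in \cite{BDP,Childs,KPO}. These works compare
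the quantum cost with that of particular classical methods. As stressed in
\cite{Childs}, such a comparison does not exclude a better classical method.

Recently, Fressart, Nowak and Spillane \cite{FNS} block-encoded a finite element system
preconditioned by Additive Schwarz. They work with one quantum processor, and they
suggest \cite[Section 3.4]{FNS} that the decomposition could also serve to distribute
the computation over several. We take up this suggestion. Distributing a problem with
little communication is a main purpose of domain decomposition, and communication is a
resource for which lower bounds against \emph{all} classical algorithms can be proved.

We consider two processors, each of which knows the data in one of two overlapping
subdomains. Local computation is free. The preconditioned operator has condition number
at most $\kappa$, and a normalized quantity of interest is wanted with precision
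$\epsilon\le1/100$ (Definition~\ref{def:problem}). The number
\[
q:=\sqrt\kappa\,\ln(1/\epsilon)
\]
is, up to a constant, the usual bound on the number of conjugate gradient iterations.
Each such iteration sends $\OO(n_\Gamma)$ numbers, where $n_\Gamma$ is the number of
interface unknowns. In the plane, $n_\Gamma$ is of order $1/h$. Our results are the
following.
\begin{itemize}
\item A distributed form of quantum Additive Schwarz exchanges
$\OO(q\epsilon^{-1}\log\NN)$ qubits (Theorem~\ref{th:quantum}).
\item For plane anisotropic elasticity with contrast polynomial in $1/h$, and for
$\kappa$ above an absolute constant, every classical protocol exchanges
$\Omega(n_\Gamma^{1-\OO(1/q)})$ bits in the worst case (Theorem~\ref{th:lower}). This
is the main result. For fixed large $\kappa$ and fixed $\epsilon$, the gap is
exponential. For $q\ge\log(1/h)$, no classical method can do with less than a constant
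fraction of a bit per interface unknown.
\item The form of the exponent is sharp:
$\OO(q^3n_\Gamma^{1-\Omega(1/q)}\log n_\Gamma)$ bits always suffice
(Theorem~\ref{th:sketch}).
\item If the matrix has nonpositive off-diagonal entries and nonnegative row sums, then
$\mathrm{poly}(\kappa,1/\epsilon)\log\NN$ bits suffice (Theorem~\ref{th:walk}). This
covers the model problem of \cite{FNS} with a scalar coefficient in two and three
dimensions, and it explains why we turn to elasticity.
\end{itemize}
We are not aware of an earlier exponential separation in communication for an elliptic
boundary value problem in fixed dimension.

The closest work on linear systems is by Montanaro and Shao \cite{MS}. They distribute
block-encodings for general least squares problems, and they obtain exponential
separations between preparing the solution state and sampling from it classically. Our
quantum protocol combines their way of distributing a block-encoding with the split
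preconditioner of \cite{DP,FNS}. Communication arguments are used in \cite{WAH} to limit
quantum-inspired algorithms for the Poisson equation in high dimension.

Our lower bound has two ingredients. The first belongs to a line of work started by Raz
\cite{Raz}. For a bounded number of quantum messages of dimension $m$, classical lower
bounds of order $m^{1/3}$ and $m^{1/2}$ are proved in \cite{KR} and \cite{AGL}. The
nearly linear bounds of \cite{BS,SSW} use a gadget of logarithmic size, which costs
either a larger dimension or a growing number of rounds. For us the dimension is the
size of the interface and the number of rounds governs $\kappa$, so both matter. We
prove a bound of order $km^{1-1/k}$ for a product of $2k$ orthogonal matrices
(Theorem~\ref{th:product}). The proof uses the Fourier analysis of interleaved products
\cite{GV} together with hypercontractivity, as in \cite{AGL,EKLM,KR}. The second
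ingredient is an elastic material that stores these matrices. It is known that elastic
structures can encode general linear relations \cite{CS,KZ}. The point of our
construction is that it encodes an arbitrary subspace of $\R^r$, with $r$ of order
$1/h$, while keeping the Schwarz condition number under control.

The outline is as follows. Sections~\ref{sec:fem} and~\ref{sec:dd} introduce the
equations, the preconditioner and the distributed problem. Section~\ref{sec:quantum}
gives the quantum protocol, Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:classical} gives the two classical protocols.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$
for the spectral norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive
semidefinite, whereas $X\ge0$ is meant entrywise. The first canonical basis vector is
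$e_1$ and the vector of ones is $\mathbf 1$. The orthogonal group $O(m)$ carries its
Haar probability measure. Constants hidden by $\OO$ and $\Omega$ are absolute unless
stated otherwise.

\section{Finite element setting}
\label{sec:fem}

\subsection{Poisson equation and linear elasticity}

Let $\Omega=(0,\frac32)\times(0,1)^{d-1}$ with $d\in\{2,3\}$. We look for $u$, vanishing
on $\partial\Omega$, such that $a(u,v)=\int_\Omega f\cdot v$ for every test function
$v$. For the Poisson equation, $u\in H^1_0(\Omega)$ and
$a(u,v)=\int_\Omega\rho\nabla u\cdot\nabla v$. For linear elasticity,
$u\in H^1_0(\Omega)^d$ and
\[
a(u,v)=\int_\Omega\rho\,\E(u):\E(v),\qquad
\E(u):=\tfrac12(\nabla u+\nabla u^\top).
\]
The coefficient $\rho(x)$ is a symmetric positive definite linear map, on vectors in the
first case and on symmetric matrices in the second. Its \emph{contrast} is the ratio of
its largest to its smallest eigenvalue over $\Omega$. A standard quantity of interest is
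the \emph{compliance}
\begin{equation}
\label{eq:compliance}
J:=\int_\Omega f\cdot u
=\sup\Big\{\Big(\int_\Omega f\cdot v\Big)^2;\ a(v,v)\le1\Big\}.
\end{equation}

\subsection{Discretization and factorized form}

We use $\mathbb Q_1$ elements on the Cartesian mesh of size $h=2^{-L}\le1/8$, and $\rho$
is constant on each element. The finite element space $V_h$ has dimension $\NN$, and in
the nodal basis the linear system is $Ax=b$. The discrete compliance
$J_h:=b^\top A^{-1}b$ is the supremum \eqref{eq:compliance} restricted to $V_h$.

As in \cite{DP,FNS}, we write $A=C^\top C$. Here $C$ maps the nodal values of $u$ to the
coordinates of $\rho^{1/2}\nabla u$, or of $\rho^{1/2}\E(u)$, in a fixed elementwise
orthonormal basis. It has $\OO(\NN)$ rows, and the rows of an element depend only on the
value of $\rho$ in that element.

\section{Domain decomposition}
\label{sec:dd}

\subsection{Subdomains and split preconditioner}

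The subdomains are the unit squares or cubes
\[
\Omega^{(1)}=\Omega\cap\{x_1<1\},\qquad\Omega^{(2)}=\Omega\cap\{x_1>\tfrac12\}.
\]
We call their intersection the overlap, and we denote by $n_\Gamma$ the number of
unknowns located on $x_1=\frac12$ or $x_1=1$. Let $R^{(i)}$ be the restriction to the
unknowns interior to $\Omega^{(i)}$, and let $A^{(i)}=R^{(i)}A{R^{(i)}}^\top$. The
one-level Additive Schwarz preconditioner \cite{TW} is
\[
H:=\sum_{i=1}^2{R^{(i)}}^\top(A^{(i)})^{-1}R^{(i)}.
\]
By the \emph{Schwarz condition number} we mean $\lambda_{\max}(HA)/\lambda_{\min}(HA)$.

Following \cite{FNS}, we split the preconditioner and merge each factor with $C$:
\[
M:=(M^{(1)}\,|\,M^{(2)}),\qquad M^{(i)}:=C{R^{(i)}}^\top(A^{(i)})^{-1/2}.
\]
The matrix $M^{(i)}$ has orthonormal columns and depends only on $\rho$ in
$\Omega^{(i)}$. The matrix $M$ has the same range as $C$, and the nonzero eigenvalues of
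$MM^\top=CHC^\top$ are those of $HA$. Since $MM^\top$ is a sum of two orthogonal
projectors, $1\le\lambda_{\max}(HA)\le2$. Hence, if the Schwarz condition number is at
most $\kappa$, the nonzero singular values of $M$ are at least $\kappa^{-1/2}$, and
\begin{equation}
\label{eq:spectral}
\kappa^{-1}A^{-1}\preceq H\preceq2A^{-1}.
\end{equation}

\subsection{The distributed problem}

\begin{definition}[Problem $\mathcal P(\kappa,\epsilon)$]
\label{def:problem}
Let $\kappa\ge2$ and $0<\epsilon\le1/100$. An instance consists of a coefficient $\rho$
whose Schwarz condition number is at most $\kappa$, and of vectors $b,w\in\R^\NN$ with
$b^\top A^{-1}b\le1$ and $w^\top A^{-1}w\le1$. Processor $i$ is given $h$, $\kappa$,
$\epsilon$, the restriction of $\rho$ to $\Omega^{(i)}$, and the vectors $R^{(i)}b$ and
$R^{(i)}w$. With probability at least $2/3$, processor 1 must output a number within
$\epsilon$ of $w^\top A^{-1}b$.
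\end{definition}

The cost of a protocol is the largest total number of bits, or qubits, that it
exchanges. Classical protocols may use shared randomness, any number of rounds and
arbitrary measurable local operations. Quantum protocols may use arbitrary local
unitaries but no prior entanglement. In both cases the input and the output are
classical.

\section{Quantum algorithm}
\label{sec:quantum}

\subsection{Preliminaries}

A block-encoding of a matrix $X$ with $\|X\|\le1$ is a unitary matrix that contains $X$
in prescribed rows and columns. We use the following standard tool.

\begin{lemma}[Estimating a projection \cite{BHMT,GSLW,LT}]
\label{lem:filter}
Let $U$ be a block-encoding of a real matrix $X$ whose nonzero singular values lie in
$[\varsigma,1]$. Let $\Pi$ be the orthogonal projector onto $\ker X^\top$, let $e$ be a
canonical basis vector, and let $0<\eta<1/2$. Then $e^\top\Pi e$ can be estimated within
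$\eta$, with probability at least $9/10$, using
$\OO(\varsigma^{-1}\eta^{-1}\log(1/\eta))$ controlled applications of $U$ and
$U^\dagger$. All other gates are independent of $X$.
\end{lemma}

\begin{proof}
By \cite{LT}, there is an even polynomial of degree $\OO(\varsigma^{-1}\log(1/\eta))$
that equals $1$ at $0$ and is bounded in modulus by $1$ on $[-1,1]$ and by $\eta/2$ on
$[\varsigma,1]$. Singular value transformation \cite{GSLW} with this polynomial
block-encodes $\Pi$ up to an error $\eta/2$. A Hadamard test with amplitude estimation
\cite{BHMT} finds a diagonal entry within $\eta/2$ in $\OO(1/\eta)$ calls.
\end{proof}

\subsection{Distributed block-encoding of the preconditioned system}

\begin{theorem}[Quantum communication]
\label{th:quantum}
For both equations of Section~\ref{sec:fem}, problem $\mathcal P(\kappa,\epsilon)$ has a
quantum protocol that exchanges $\OO(q\,\epsilon^{-1}\log\NN)$ qubits.
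\end{theorem}

\begin{proof}
The vectors $c_\pm=(w\pm b)/2$ satisfy $c_\pm^\top A^{-1}c_\pm\le1$, and
$w^\top A^{-1}b=c_+^\top A^{-1}c_+-c_-^\top A^{-1}c_-$. It is therefore enough to
estimate $c^\top A^{-1}c$ within $\epsilon/2$, with probability $9/10$, for $c=c_\pm$.

Let $z=CA^{-1}c$. It lies in the range of $M$, and $|z|^2=c^\top A^{-1}c\le1$. We append
the right-hand side to the matrix, as in \cite{Dalzell,IJ}:
\[
\widehat M=(\widehat M^{(1)}\,|\,\widehat M^{(2)}),\qquad
\widehat M^{(i)}:=\begin{pmatrix}M^{(i)}\\-z^\top M^{(i)}\end{pmatrix}.
\]
Processor $i$ knows $\widehat M^{(i)}$, because
${M^{(i)}}^\top z=(A^{(i)})^{-1/2}R^{(i)}c$. Also $\|\widehat M^{(i)}\|\le\sqrt2$. The
matrices $\widehat M$ and $M$ have the same kernel, and
$M^\top M\preceq\widehat M^\top\widehat M$. So the nonzero singular values of
$\widehat M$ are at least $\kappa^{-1/2}$.

A vector $(y,t)$ lies in $\ker\widehat M^\top$ if and only if $M^\top(y-tz)=0$. This
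kernel is thus the orthogonal sum of $\ker M^\top\times\{0\}$ and the line spanned by
$(z,1)$. With $\Pi$ the projector onto it and $e=(0,1)$,
\[
e^\top\Pi e=\frac1{1+|z|^2}\in[\tfrac12,1].
\]
An estimate of this number within $\epsilon/8$ gives $|z|^2$ within $\epsilon/2$.

Processor $i$ completes $\widehat M^{(i)}/\sqrt2$ to a unitary $U^{(i)}$ on
$\OO(\log\NN)$ qubits. Add one qubit that selects the subdomain, apply $U^{(1)}$ or
$U^{(2)}$ according to its value, and then apply a Hadamard gate to it. This is a
block-encoding of $\widehat M/2$. To apply it, processor 1 performs its own part and
sends the register, with any control qubit, to processor 2, who performs the other part
and returns it. The inverse is applied in the same way. Each call costs $\OO(\log\NN)$
qubits, and Lemma~\ref{lem:filter} with $\varsigma=1/(2\sqrt\kappa)$ and
$\eta=\epsilon/8$ concludes the proof.
\end{proof}

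\section{Classical lower bound}
\label{sec:lower}

\subsection{Products of orthogonal matrices}
\label{sec:product}

Let $m\ge3$. We recall some facts on spherical harmonics, see \cite[Chapter 5]{ABR} and
\cite[Chapter IX]{Vil}. Let $\HH_\ell\subset(\R^m)^{\otimes\ell}$ be the space of
symmetric traceless tensors. Its dimension $N_\ell$ is nondecreasing in $\ell$, and
$\binom m\ell\le N_\ell\le m^\ell$. Let $\pi_\ell(U)$ be the restriction of
$U^{\otimes\ell}$ to $\HH_\ell$. These representations of $O(m)$ are irreducible over
$\mathbb C$ and pairwise inequivalent. Hence, in orthonormal bases, the functions
$\sqrt{N_\ell}\,\pi_\ell(U)_{ab}$ are orthonormal in $L^2(O(m))$. We take the zonal
harmonic with pole $e_1$ as first basis vector, so that
$\pi_\ell(U)_{11}=P_\ell(e_1^\top Ue_1)$, where $P_\ell$ is the Gegenbauer polynomial
with $P_\ell(1)=1$. Finally, with $\omega=0.99$, the Poisson kernel has the uniformly
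convergent expansion
\begin{equation}
\label{eq:poisson}
\mathcal K(\pm s):=\frac{1-\omega^2}{(1\mp2\omega s+\omega^2)^{m/2}}
=\sum_{\ell\ge0}(\pm\omega)^\ell N_\ell P_\ell(s).
\end{equation}
If $s$ is a coordinate of a uniform unit vector, then $\EE\,\mathcal K(s)=1$ and
$\EE\,s\mathcal K(s)=\omega$.

The next lemma compares orthogonal and Gaussian matrices through the polar
decomposition, a device that goes back to \cite{MarcusPisier}. A related coupling is
used in \cite{EKLM}. Since we only need the representations $\pi_\ell$, we obtain a
bound that is valid in every degree.

\begin{lemma}[Moments of matrix coefficients]
\label{lem:moments}
Let $k,\ell\ge1$ and $p\ge2$. For a real tensor $T$ with $|T|=1$, define
$\Phi(V_1,\dots,V_k)=\langle T,\pi_\ell(V_1)\otimes\dots\otimes\pi_\ell(V_k)\rangle$ on
$O(m)^k$. Then
\[
\|\Phi\|_{L^p}\le(3p\ell/m)^{k\ell/2}.
\]
\end{lemma}

\begin{proof}
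Let $G$ be an $m\times m$ matrix of independent standard Gaussian variables, and let
$G=VP$ be its polar decomposition. Then $V$ is Haar distributed and independent of
$P=(G^\top G)^{1/2}$. Let $\Theta$ be the orthogonal projector onto $\HH_\ell$. The law
of $P$ is invariant under conjugation, so $\EE[\Theta P^{\otimes\ell}\Theta]$ commutes
with $\pi_\ell$. By Schur's lemma it acts on $\HH_\ell$ as a scalar $\lambda$. Since
$\Theta$ commutes with $V^{\otimes\ell}$,
\begin{equation}
\label{eq:coupling}
\EE[\Theta G^{\otimes\ell}\Theta\mid V]=\lambda\,\pi_\ell(V).
\end{equation}

We bound $\lambda$ from below. Let $\zeta=(e_1+\mathrm ie_2)/\sqrt2$. Since
$\zeta^\top\zeta=0$, the unit tensor $\zeta^{\otimes\ell}$ belongs to the
complexification of $\HH_\ell$. Since $\zeta^\dagger P\zeta\ge0$, Jensen's inequality
gives
\[
\lambda=\EE(\zeta^\dagger P\zeta)^\ell\ge(\EE\,\zeta^\dagger P\zeta)^\ell
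=(\EE\tr P/m)^\ell .
\]
We have $\EE\tr P^2=m^2$ and $\EE\tr P^4=m^2(2m+1)\le3m^3$. H\"older's inequality
$(\EE\tr P^2)^3\le(\EE\tr P)^2\,\EE\tr P^4$ then gives $\EE\tr P\ge m\sqrt{m/3}$. Thus
$\lambda\ge(m/3)^{\ell/2}$.

By Wick's formula, the $N_\ell^2$ entries of $\Theta G^{\otimes\ell}\Theta$ are
orthogonal in $L^2$ and have second moment $\ell!$. Indeed, a pairing of two Gaussian
factors within the same entry takes a trace and contributes zero, and by symmetry the
$\ell!$ remaining pairings contribute equally. For independent copies $G_1,\dots,G_k$,
the polynomial
$\Psi=\langle T,\bigotimes_j\Theta G_j^{\otimes\ell}\Theta\rangle$ therefore has degree
$k\ell$ and $L^2$ norm $(\ell!)^{k/2}$. Gaussian hypercontractivity
\cite[Theorem 5.10]{Janson} states that a polynomial of degree $n$ in Gaussian variables
has $L^p$ norm at most $(p-1)^{n/2}$ times its $L^2$ norm. Hence
$\|\Psi\|_{L^p}\le(p\ell)^{k\ell/2}$. By \eqref{eq:coupling}, $\lambda^k\Phi$ is a
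conditional expectation of $\Psi$, so $\|\Phi\|_{L^p}\le\lambda^{-k}\|\Psi\|_{L^p}$.
\end{proof}

\begin{theorem}[Interleaved products]
\label{th:product}
Let $k\ge2$ and $U_1,\dots,U_{2k}\in O(m)$. Processor 1 knows the matrices of odd index
and processor 2 those of even index. Let $s=e_1^\top U_{2k}\cdots U_1e_1$. A classical
protocol that finds the sign of $s$ with probability at least $2/3$ whenever
$|s|\ge1/2$ has cost at least
\[
k\,\lfloor m^{1-1/k}/200\rfloor-4 .
\]
\end{theorem}

\begin{proof}
Let $t=\lfloor m^{1-1/k}/200\rfloor$. We may assume $t\ge1$. Let $\nu$ be the Haar
measure on $O(m)^{2k}$, with expectation $\EE$, and let $\nu_\pm$ have density
$\mathcal K(\pm s)$ with respect to $\nu$. Integrating this density over any one matrix
gives $1$. So, under $\nu_\pm$, the input of each processor is Haar distributed. Markov's
inequality for $1\mp s$ gives $\nu_\pm(\pm s<1/2)\le2(1-\omega)=0.02$.

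\emph{Step 1: large rectangles.} Let $\mathcal X,\mathcal Y\subset O(m)^k$ be sets of
inputs of the two processors, both of measure at least $e^{-kt}$. We claim that
\begin{equation}
\label{eq:rectangle}
\left|\frac{\nu_\pm(\mathcal X\times\mathcal Y)}{\nu(\mathcal X\times\mathcal Y)}-1\right|
\le0.05 .
\end{equation}
Let $f$ and $g$ be the indicators of $\mathcal X$ and $\mathcal Y$ divided by their
measures, and set
\[
\hat f_\ell=\EE\Big[f\bigotimes_{j\text{ odd}}\pi_\ell(U_j)\Big],\qquad
\hat g_\ell=\EE\Big[g\bigotimes_{j\text{ even}}\pi_\ell(U_j)\Big].
\]
With $a_0=a_{2k}=1$, we have
$P_\ell(s)=\sum_{a_1,\dots,a_{2k-1}}\prod_{j=1}^{2k}\pi_\ell(U_j)_{a_ja_{j-1}}$. Each
summation index occurs once in an odd factor and once in an even factor. The
Cauchy--Schwarz inequality gives $|\EE[fgP_\ell(s)]|\le|\hat f_\ell||\hat g_\ell|$. By
\eqref{eq:poisson}, the left-hand side of \eqref{eq:rectangle} is at most
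$\sum_{\ell\ge1}N_\ell|\hat f_\ell||\hat g_\ell|$.

For $\ell\le t$, take $p=2t/\ell$ and let $p'$ be its conjugate exponent. Then
$\|f\|_{L^{p'}}\le e^{kt/p}=e^{k\ell/2}$. Since $|\hat f_\ell|$ is the supremum of
$\EE[f\Phi]$ over the functions $\Phi$ of Lemma~\ref{lem:moments}, H\"older's inequality
gives $|\hat f_\ell|\le(6et/m)^{k\ell/2}$. The same holds for $g$. Using
$N_\ell\le m^\ell$ and $t/m\le m^{-1/k}/200$,
\[
\sum_{\ell=1}^tN_\ell|\hat f_\ell||\hat g_\ell|
\le\sum_{\ell\ge1}(6e/200)^{k\ell}<0.01 .
\]
For $\ell>t$, we have $N_\ell\ge\binom mt\ge(m/t)^t\ge200^t$. Bessel's inequality gives
$\sum_\ell N_\ell^k|\hat f_\ell|^2\le\EE f^2\le e^{kt}$, and likewise for $g$. By the
Cauchy--Schwarz inequality and $k\le2(k-1)$,
\[
\sum_{\ell>t}N_\ell|\hat f_\ell||\hat g_\ell|
\le200^{-t(k-1)}e^{kt}\le(e^2/200)^{t(k-1)}<0.04 .
\]
This proves \eqref{eq:rectangle}.

\emph{Step 2: protocols.} Consider a protocol of cost $n$. The probabilities that it
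answers ``$+$'' under $\nu_+$ and under $\nu_-$ differ by at least
$2\cdot0.98\cdot\frac23-1>0.3$. We fix its randomness so that this remains true, and we
append the answer to the transcript. The inputs with answer ``$+$'' then form a disjoint
union of at most $2^{n+1}$ rectangles $\mathcal X\times\mathcal Y$. By
\eqref{eq:rectangle}, those with both sides of measure at least $e^{-kt}$ contribute at
most $0.1$ to the difference in total. Each of the others has $\nu_+$-measure at most
$e^{-kt}$, because the marginals of $\nu_+$ are Haar. Hence $2^{n+1}e^{-kt}\ge0.2$, and
$n\ge kt-4$.
\end{proof}

\subsection{A woven material}
\label{sec:material}

From here to the end of the section, we consider elasticity with $d=2$. The material
consists of straight horizontal threads and slightly curved vertical fibres in a soft
background. The idea is that an inextensible fibre, pinned at both ends, imposes one
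linear equation on the displacements of the threads that it crosses. The coefficients of
this equation are its curvatures at the crossings, and they can be chosen freely.

The data are an integer $r\le1/(8h)$, a number $\alpha\in[h^2,1]$, two subspaces
$W_1,W_2\subset\R^r$ and two unit vectors $p_1,p_2\in\R^r$. We set $\mu=h^{10}$.

\paragraph{Threads}
For $1\le j\le r$, let $I_j=((2j-1)h,2jh)$. Thread $j$ is the row of elements
$(0,\frac32)\times I_j$. Let $Z_1=(\frac14,\frac12)$ and $Z_2=(1,\frac54)$, and set
\[
\beta(x_1)=1/\mu\ \text{ on }Z_1\cup Z_2,\qquad
\beta(x_1)=1/2\ \text{ on }(\tfrac12,1),\qquad
\beta(x_1)=\alpha/4\ \text{ elsewhere}.
\]

\paragraph{Fibres}
Choose an orthonormal basis of $W_i^\perp$. To its $n$-th vector $v$ we assign the
$2n$-th column of elements of $Z_i\times(0,1)$, which we call a fibre. Define $\gamma$
on $[0,1]$ by
\[
\gamma(0)=\gamma'(0)=0,\qquad\gamma''=hv_j/4\ \text{ on }I_j,\qquad
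\gamma''=0\ \text{ elsewhere},
\]
and let $\tau=(\gamma'(x_2),1)^\top$. Then $|\gamma|,|\gamma'|\le h/4$. An element that
belongs to both a fibre and a thread is called a crossing. On every other element of the
fibre, $\tau$ is constant.

\paragraph{Coefficient and load}
The energy density $\rho\,\E:\E$ is the sum of the following terms:
\begin{itemize}
\item $\mu|\E|^2$ everywhere;
\item $h^{-1}\beta(x_1)\E_{11}^2$ in the threads;
\item $\mu^{-1}|\E|^2$ in the crossings, and $\mu^{-1}(\tau^\top\E\tau)^2$ in the other
elements of the fibres.
\end{itemize}
This defines a coefficient that is constant on each element and has contrast at most
$2h^{-21}$. In $\Omega^{(i)}$ it depends on $W_i$ but not on the other subspace, and in
the overlap it depends on neither. The body force is $f=4h^{-1}(p_i)_j\,e_1$ on
$Z_i\times I_j$, and zero elsewhere.

\begin{lemma}[Spectrum of the preconditioned operator]
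\label{lem:condition}
For all $W_1$ and $W_2$, the Schwarz condition number is at most $400/\alpha$.
\end{lemma}

\begin{proof}
Let $\theta(x_1)$ be $1$ for $x_1\le\frac12$, $0$ for $x_1\ge1$, and affine in between.
For $u\in V_h$, let $u^{(1)}$ be the nodal interpolant of $\theta u$ and
$u^{(2)}=u-u^{(1)}$. Then $u^{(i)}$ vanishes outside $\Omega^{(i)}$.

On every horizontal line, $u^{(1)}$ and $\partial_2u^{(1)}$ are the piecewise affine
interpolants of $\theta u$ and $\theta\partial_2u$. For each component $c$, with norms
in $L^2(0,\frac32)$,
\[
\|\partial_1u^{(1)}_c\|_{L^2}\le\|\partial_1(\theta u_c)\|_{L^2}
\le4\|\partial_1u_c\|_{L^2},\qquad
\|\partial_2u^{(1)}_c\|_{L^2}\le\sqrt3\,\|\partial_2u_c\|_{L^2}.
\]
The first bound uses $|\theta'|\le2$ and the Poincar\'e inequality. The second uses that
the one-dimensional element mass matrix has eigenvalues $h/6$ and $h/2$.

The overlap contains no fibre. Since $\beta=1/2$ there and $\beta\ge\alpha/4$
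everywhere, the thread energy of $u^{(1)}$ in the overlap is at most
$(32/\alpha)\,a(u,u)$. Its background energy is at most
$16\mu\int|\nabla u|^2\le32\,a(u,u)$, by Korn's inequality
$\int|\nabla u|^2\le2\int|\E(u)|^2$ in $H^1_0$. Outside the overlap, $u^{(1)}$ equals
$u$ or $0$. Hence $a(u^{(1)},u^{(1)})\le(65/\alpha)\,a(u,u)$, and
\[
a(u^{(1)},u^{(1)})+a(u^{(2)},u^{(2)})
\le3a(u^{(1)},u^{(1)})+2a(u,u)\le(200/\alpha)\,a(u,u).
\]
Such a stable splitting implies $\lambda_{\min}(HA)\ge\alpha/200$ \cite[Chapter 2]{TW},
and we know that $\lambda_{\max}(HA)\le2$.
\end{proof}

The material behaves like a system of springs whose ends are constrained to lie in $W_1$
and $W_2$. More precisely, let
\[
\Lambda(\xi,\eta)=\alpha|\xi|^2+|\xi-\eta|^2+\alpha|\eta|^2,
\]
\[
J_0=\max\{(p_1\cdot\xi+p_2\cdot\eta)^2;\ \xi\in W_1,\ \eta\in W_2,\
\Lambda(\xi,\eta)\le1\}.
\]

\begin{lemma}[Compliance]
\label{lem:compliance}
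The discrete and exact compliances satisfy
\[
\frac{\sqrt{J_0}}{1+h^2}\le\sqrt{J_h}\le\sqrt J\le(1+21h^2)\sqrt{J_0}+14h^2 .
\]
\end{lemma}

\begin{proof}
The middle inequality follows from \eqref{eq:compliance}. For a displacement $u$, define
$\bar u(x_1)\in\R^r$ by $\bar u_j(x_1)=h^{-1}\int_{I_j}u_1(x_1,x_2)\,dx_2$. Then
\begin{equation}
\label{eq:work}
\int_\Omega f\cdot u=\sum_{i=1}^24\int_{Z_i}p_i\cdot\bar u\,dx_1 .
\end{equation}

\emph{Upper bound.} By density, it suffices to consider a smooth compactly supported $u$
with $a(u,u)\le1$. Jensen's inequality gives $\int\beta|\bar u'|^2dx_1\le1$, and hence
\begin{equation}
\label{eq:springs}
\alpha|\bar u(\tfrac14)|^2+|\bar u(\tfrac12)-\bar u(1)|^2
+\alpha|\bar u(\tfrac54)|^2\le1 .
\end{equation}
Let $o_j=h^{-1}\int_{Z_1\times I_j}|\partial_1u_1|$. By the Cauchy--Schwarz inequality,
$|o|^2\le(4h)^{-1}\sum_j\int_{Z_1\times I_j}\E_{11}^2\le\mu/4$. For any curve
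$x_1=\varphi(x_2)$ in $\overline{Z_1}\times I_j$, the mean of $u_1(\varphi(x_2),x_2)$
over $I_j$ differs from $\bar u_j(\frac12)$ by at most $o_j$.

Consider the fibre of a basis vector $v\in W_1^\perp$. For $y$ in the middle half of its
base, the curve $x_1=y+\gamma(x_2)$ stays in the fibre. Along this curve,
\[
\frac d{dx_2}(\tau\cdot u)=\gamma''u_1+\tau^\top\E(u)\tau ,
\]
and the integral of the left-hand side vanishes. We integrate in $x_2$ and average over
$y$. The fibre has area $h$, and $|\tau|^2\le2$ gives
$\int_{\rm fibre}(\tau^\top\E\tau)^2\le4\mu$. Therefore
\[
\frac{h^2}4\,|v\cdot\bar u(\tfrac12)|
\le\frac{h^2}4|o|+\frac2h\int_{\rm fibre}|\tau^\top\E\tau|
\le\frac{h^2}8\sqrt\mu+4\sqrt{\mu/h}.
\]
So $|v\cdot\bar u(\frac12)|\le17h^{-5/2}\sqrt\mu$ for each of the at most $1/(8h)$ basis
vectors. Let $\xi$ be the orthogonal projection of $\bar u(\frac12)$ onto $W_1$. For all
$x_1\in\overline{Z_1}$,
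\[
|\bar u(x_1)-\xi|\le|o|+\frac{17}{\sqrt8}h^{-3}\sqrt\mu\le7h^2 .
\]
In the same way, there is $\eta\in W_2$ with $|\bar u-\eta|\le7h^2$ on $\overline{Z_2}$.
By \eqref{eq:springs} and the triangle inequality, $\Lambda(\xi,\eta)^{1/2}\le1+21h^2$.
By \eqref{eq:work}, $\int f\cdot u$ is within $14h^2$ of $p_1\cdot\xi+p_2\cdot\eta$.
This proves the upper bound.

\emph{Lower bound.} Let $(\xi,\eta)$ attain $J_0$. Then
$|\xi|,|\eta|\le\alpha^{-1/2}\le1/h$. Let $Y(x_1)\in\R^r$ be piecewise affine with
values $0,\xi,\xi,\eta,\eta,0$ at $x_1=0,\frac14,\frac12,1,\frac54,\frac32$. Let
$\chi_j(x_2)$ be the sum of the two hat functions at the endpoints of $I_j$. We set
\[
u_1(x)=\sum_jY_j(x_1)\chi_j(x_2).
\]
On thread $j$, $u_1=Y_j(x_1)$. For $x_1\in Z_1$, $u_1$ equals
$g(x_2):=\sum_j\xi_j\chi_j(x_2)$. On the fibre of $v\in W_1^\perp$, we set
\[
u_2(x)=-\int_0^{x_2}\gamma'g' .
\]
The integrand is constant on each element and zero on each $I_j$. At the top of the fibre,
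$u_2=\int_0^1\gamma''g=\frac{h^2}4v\cdot\xi=0$. We do the same in $Z_2$ with $\eta$, and
we set $u_2=0$ at all nodes that belong to no fibre. Distinct fibres share no node, so
this defines $u\in V_h$.

In the crossings, $\nabla u=0$. In the other elements of a fibre,
$\tau^\top\E(u)\tau=\gamma'\partial_2u_1+\partial_2u_2=0$. The thread energy is exactly
$\Lambda(\xi,\eta)\le1$. All nodal values are at most $1/h$ in modulus, since
$\int|\gamma'g'|\le\frac h4\cdot2r|\xi|\le|\xi|$. So $|\nabla u|^2\le16h^{-4}$, and the
background energy is at most $24h^6$. Thus $a(u,u)\le(1+h^2)^2$, while
$\int f\cdot u=p_1\cdot\xi+p_2\cdot\eta$ by \eqref{eq:work}.
\end{proof}

\subsection{Communication complexity of elasticity}

\begin{theorem}[Classical communication]
\label{th:lower}
There are absolute constants $c_0,C_0,\kappa_0,h_0>0$ with the following property. Let
$\kappa\ge\kappa_0$, $0<\epsilon\le1/100$ and $h\le h_0$. Every classical protocol for
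$\mathcal P(\kappa,\epsilon)$ in plane anisotropic elasticity has cost at least
\[
c_0\,h^{-1+C_0/q},\qquad q=\sqrt\kappa\,\ln(1/\epsilon).
\]
This holds already on a family of instances in which $w=b$ comes from a fixed body
force, the material in the overlap is fixed, and the contrast is at most $2h^{-21}$. On
this family, the bound also holds if the output is compared with the exact compliance
$J$ instead of $J_h$.
\end{theorem}

\begin{proof}
Let $\kappa_0=240^2$, recall that $h=2^{-L}$, and set
\[
\vartheta=\max\Big(\frac{30}{\sqrt\kappa},\frac1{3L}\Big),\qquad
\alpha=\cosh\vartheta-1,\qquad
k=\min\Big(L,\Big\lfloor\frac q{180}\Big\rfloor\Big),
\]
\[
m=\Big\lfloor\frac1{8h(2k+1)}\Big\rfloor,\qquad r=(2k+1)m .
\]
For small $h$ we have $\vartheta\le1/8$, $k\ge2$ and
$h^2\le\vartheta^2/2\le\alpha\le1$. By Lemma~\ref{lem:condition}, the Schwarz condition
number of the woven material is at most $800/\vartheta^2\le\kappa$.

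Take an input $U_1,\dots,U_{2k}$ of Theorem~\ref{th:product}. Split the vectors of $\R^r$
into blocks $\xi=(\xi_0,\dots,\xi_{2k})$ of length $m$, and let
\[
W_1=\{\xi;\ \xi_j=U_j\xi_{j-1}\text{ for odd }j\},\qquad
W_2=\{\eta;\ \eta_j=U_j\eta_{j-1}\text{ for even }j\ge2\}.
\]
The rows of these equations, divided by $\sqrt2$, are orthonormal bases of $W_1^\perp$
and $W_2^\perp$. So each processor can build the material in its subdomain without
communication. Define $p_1$ and $p_2$ by $p_1\cdot\xi=e_1\cdot\xi_{2k}$ and
$p_2\cdot\eta=e_1\cdot\eta_0$.

We compute $J_0$. Let $Q_j=U_j\cdots U_1$ and $Q_0=I$. The space $W_1\times W_2$ is
parametrized by free vectors $y_0,\dots,y_{2k+1}\in\R^m$ through
\[
(\xi_j,\eta_j)=(Q_jy_{j+1},Q_jy_j)\ \text{ for even }j,\qquad
(\xi_j,\eta_j)=(Q_jy_j,Q_jy_{j+1})\ \text{ for odd }j.
\]
In these variables,
\[
\Lambda=\sum_{j=0}^{2k}\big(\alpha|y_j|^2+|y_j-y_{j+1}|^2+\alpha|y_{j+1}|^2\big),\qquad
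p_1\cdot\xi+p_2\cdot\eta=e_1\cdot y_0+(Q_{2k}^\top e_1)\cdot y_{2k+1}.
\]
The matrix of $\Lambda$ is $T\otimes I_m$, where $T$ is tridiagonal with off-diagonal
entries $-1$ and diagonal $(1,2,\dots,2,1)\cosh\vartheta$. Direct substitution shows that
\[
(T^{-1})_{j,2k+1}=\frac{\cosh(j\vartheta)}{\sinh\vartheta\,\sinh((2k+1)\vartheta)},
\]
and $(T^{-1})_{00}=(T^{-1})_{2k+1,2k+1}$ by symmetry. With $s=e_1^\top Q_{2k}e_1$, we get
\[
J_0=\bar J\,(1+\sigma s),\qquad
\bar J=\frac{2\coth((2k+1)\vartheta)}{\sinh\vartheta}\ge1,\qquad
\sigma=\frac1{\cosh((2k+1)\vartheta)} .
\]
Our parameters satisfy $3k\vartheta\le\frac12\ln(1/\epsilon)$ and $3k\vartheta\le3L/8$.
Since $\sigma\ge e^{-3k\vartheta}$, it follows that $\sigma\ge\sqrt\epsilon\ge10\epsilon$
and $\sigma\ge h$.

We divide the body force by $2\sqrt{\bar J}$, which does not depend on the matrices, and
take $w=b$. By Lemma~\ref{lem:compliance}, both $J_h$ and $J$ are then equal to
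$(1+\sigma s)/4+\OO(h^2)$. For small $h$ they are at most $1$, so we have an instance of
$\mathcal P(\kappa,\epsilon)$. If $|s|\ge1/2$, then $(1+\sigma s)/4$ is at distance at
least $\sigma/8$ from $1/4$. A correct output differs from it by at most
$\sigma/10+\OO(h^2)$, which is less than $\sigma/8$ for small $h$. Comparing the output
with $1/4$ therefore gives the sign of $s$.

Since $2\le k\le L$, the number $m^{1-1/k}$ tends to infinity as $h\to0$, uniformly in
$\kappa$ and $\epsilon$. By Theorem~\ref{th:product}, the cost is
$\Omega(km^{1-1/k})=\Omega(h^{-1+1/k})$. Finally $1/k\le\max(1/L,360/q)$, so
$h^{1/k}\ge\frac12h^{360/q}$.
\end{proof}

Theorems~\ref{th:quantum} and~\ref{th:lower} together give the separation.

\begin{corollary}[Exponential advantage]
Consider plane anisotropic elasticity with contrast at most $2h^{-21}$, and let
$\epsilon=1/100$ and $h\to0$.
\begin{itemize}
\item For every $\eta>0$ there is a constant $\kappa$ for which $\OO(\log(1/h))$ qubits
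suffice and $\Omega(h^{-1+\eta})$ bits are necessary. The constants depend on $\eta$.
\item For $\kappa=\log_2^2(1/h)$, $\OO(\log^2(1/h))$ qubits suffice and
$\Omega(n_\Gamma)=\Omega(1/h)$ bits are necessary.
\end{itemize}
\end{corollary}

\section{Classical algorithms}
\label{sec:classical}

\subsection{Elimination of the overlap}

We give the label $o$ to the unknowns interior to both subdomains, and the label $i$ to
the other unknowns interior to $\Omega^{(i)}$. Eliminating the former gives
\[
w^\top A^{-1}b=w_o^\top A_{oo}^{-1}b_o+\hat w^\top S^{-1}\hat b,\qquad
\hat b_i=b_i-A_{io}A_{oo}^{-1}b_o,
\]
where $\hat w$ is defined like $\hat b$ and $S$ is the Schur complement. Both processors
know the first term. Write $S=D-B$, where $D=\diag(S_1,S_2)$ is the block diagonal part.
Processor $i$ knows $S_i$, $\hat b_i$ and $\hat w_i$. Both know $B$, which depends only
on the material in the overlap.

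The matrices $S^{-1}$ and $D^{-1}$ are the blocks of $A^{-1}$ and $H$ on the labels $1$
and $2$. So \eqref{eq:spectral} gives $\kappa^{-1}D\preceq S\preceq2D$. The spectrum of
$X:=D^{-1/2}BD^{-1/2}$ is symmetric about zero, because $X$ has zero diagonal blocks.
With $\tilde b=D^{-1/2}\hat b$ and $\tilde w=D^{-1/2}\hat w$, we obtain
\begin{equation}
\label{eq:reduced}
\hat w^\top S^{-1}\hat b=\tilde w^\top(I-X)^{-1}\tilde b,\qquad
\|X\|\le1-1/\kappa,\qquad|\tilde b|^2,|\tilde w|^2\le2 .
\end{equation}
Both protocols below estimate the moments $m_t:=\tilde w^\top X^t\tilde b$ for $t\ge1$.
The moment $m_0$ is a sum of two bounded local terms, and it costs one rounded number.

\subsection{Compressed interface values}

The first protocol uses random sign sketches \cite{AMS}. An exponent of the same type
appears in the simulation of quantum query algorithms \cite{BGGS}.

\begin{theorem}[Sharpness of the exponent]
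\label{th:sketch}
There is an absolute constant $c_1>0$ such that, for both equations of
Section~\ref{sec:fem}, problem $\mathcal P(\kappa,\epsilon)$ has a classical protocol of
cost $\OO(q^3n_\Gamma^{1-c_1/q}\log n_\Gamma)$.
\end{theorem}

\begin{proof}
Chebyshev iteration provides a polynomial $P$ of degree at most $\ell$, with
$q\le\ell=\OO(q)$, such that $|1-(1-z)P(z)|\le\epsilon/4$ for $|z|\le1-1/\kappa$. Since
$\hat b^\top S^{-1}\hat b\le1$ and $\hat w^\top S^{-1}\hat w\le1$, replacing
$(I-X)^{-1}$ by $P(X)$ in \eqref{eq:reduced} causes an error of at most $\epsilon/4$. As
$|P|\le3$ on $[-\frac12,\frac12]$, its coefficients are bounded by $e^{\OO(\ell)}$. Also
$\epsilon\ge e^{-\ell}$. So it suffices to estimate each $m_t$, $t\le\ell$, with root
mean square error $e^{-C_1\ell}$, for a large absolute constant $C_1$.

Let $n=n_\Gamma$. Let $\Sigma\succeq0$ be the Schur complement of the matrix assembled
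from the elements of the overlap only. It is known to both processors and supported on
the interface unknowns, and $S-\Sigma$ is block diagonal and positive semidefinite. Let
$(Y_1\,|\,{-Y_2})$ consist of the $n$ interface rows of $\Sigma^{1/2}$, and let
$X_i=Y_iS_i^{-1/2}$. Then $\|X_i\|\le1$, and the off-diagonal blocks of $X$ are
$X_1^\top X_2$ and its transpose. Consequently $m_t$ is a sum of two terms of the form
$u^\top K_{t-1}\cdots K_1v$. Here $u,v\in\R^n$ have norm at most $\sqrt2$, each $K_j$ is
one of the contractions $X_iX_i^\top$, and $v,K_1,\dots,K_{t-1},u$ are known alternately
to the two processors.

They evaluate such a term from right to left with $t$ messages. Let
$n'=\lceil C_2n^{1-1/\ell}\rceil$. If $n'\ge n$, they send whole vectors. Otherwise, to
send $y$, they draw fresh shared random sign vectors $g_1,\dots,g_{n'}$. The sender
transmits the numbers $g_a\cdot y$, and the receiver uses
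$\hat y=\frac1{n'}\sum_a(g_a\cdot y)g_a$. For every fixed $y$ and $z$,
\[
\EE\hat y=y,\qquad\EE|\hat y|^2\le(2n/n')|y|^2,\qquad
\operatorname{Var}(z\cdot\hat y)\le2|z|^2|y|^2/n' .
\]
The result is unbiased, and the errors of successive messages are martingale increments.
The $j$-th has variance at most $(8/n')(2n/n')^{j-1}$. The total variance is at most
\[
\frac{4\ell}n\Big(\frac{2n}{n'}\Big)^\ell\le4\ell\,(2/C_2)^\ell,
\]
which is small enough for a large constant $C_2$. Each map $y\mapsto\hat y$ has norm at
most $n$, so $\OO(\ell\log n)$ bits per number make the rounding errors small enough too.
In all, $\OO(\ell^2n')$ numbers are sent.
\end{proof}

\subsection{Problems with a maximum principle}

For the Poisson equation with scalar $\rho$, the $\mathbb Q_1$ element matrices on
squares and cubes have nonpositive off-diagonal entries and zero row sums. Hence
\begin{equation}
\label{eq:maximum}
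A_{ab}\le0\ \text{ for }a\ne b,\qquad A\mathbf 1\ge0 .
\end{equation}
Under this condition, the Schwarz iteration can be simulated by a single random walker
that jumps between the two interfaces. Random walks have long been used in domain
decomposition \cite{ABLS}. To handle data of either sign that are bounded only in energy,
we weight the starting point in the spirit of \cite{Stahlke}.

\begin{theorem}[Classical simulation]
\label{th:walk}
On instances that satisfy \eqref{eq:maximum}, problem $\mathcal P(\kappa,\epsilon)$ has a
classical protocol of cost
$\OO(\kappa^3\epsilon^{-2}\log^4(\kappa/\epsilon)\log\NN)$, whatever the contrast.
\end{theorem}

\begin{proof}
A symmetric positive definite matrix with nonpositive off-diagonal entries has a
nonnegative inverse. Applying this to $A_{oo}$ shows that $S$ also satisfies
\eqref{eq:maximum}. Thus $B\ge0$, $D^{-1}\ge0$ and $B\mathbf 1\le D\mathbf 1$. The matrix
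$P:=D^{-1}B$ is therefore nonnegative with row sums at most $1$. Let
$\Delta=\diag(B\mathbf 1)$, with diagonal entries $\Delta_a$, and write
$|v|_\Delta^2=v^\top\Delta v$. The matrix $D-\Delta$ satisfies \eqref{eq:maximum}, so
$\Delta\preceq D$.

Let $x=D^{-1}\hat w$ and $y=D^{-1}\hat b$. By \eqref{eq:reduced},
$|x|_\Delta^2,|y|_\Delta^2\le2$. For $t\ge1$,
\[
m_t=x^\top B_ty,\qquad B_t:=BP^{t-1}.
\]
The matrix $B_t$ is symmetric and nonnegative, and $B_t\mathbf 1\le B\mathbf 1$. By the
Cauchy--Schwarz inequality, $|x^\top B_tv|\le|x|_\Delta|v|_\Delta$ for every $v$.

Let $\ell=\lceil\kappa\ln(8\kappa/\epsilon)\rceil$. By \eqref{eq:reduced}, truncating
$\hat w^\top S^{-1}\hat b=\sum_{t\ge0}m_t$ after $t=\ell$ causes an error of at most
$\epsilon/4$. We also round each $\sqrt{\Delta_c}\,y_c$ towards zero to a multiple of
$\epsilon/(8\ell\sqrt\NN)$. This changes $\sum_{t=1}^\ell m_t$ by at most $\epsilon/4$,
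and we keep the name $y$ for the rounded vector. Both processors know $\Delta$, so an
entry $y_c$ with $\Delta_c>0$ can now be sent with $\OO(\log(\NN\ell/\epsilon))$ bits.

Let $x^{(i)}$ be the part of $x$ with label $i$. If $|x^{(i)}|_\Delta=0$, it contributes
nothing. Otherwise processor $i$ draws an unknown $a$ of label $i$ with probability
$\Delta_ax_a^2/|x^{(i)}|_\Delta^2$. A walker jumps from $a$ to $c_1$ with probability
$B_{ac_1}/\Delta_a$. It then visits $c_2,\dots,c_\ell$ according to $P$, and it is killed
with the missing probability. Each jump is drawn by the owner of the current unknown, who
knows the corresponding row of $P$. The positions $c_t$, which satisfy
$\Delta_{c_t}>0$, and the values $y_{c_t}$ are communicated.

Given $a$, the probability that $c_t=c$ is $(B_t)_{ac}/\Delta_a$. Processor $i$ forms
$\phi_t=|x^{(i)}|_\Delta^2\,y_{c_t}/x_a$, with $\phi_t=0$ if the walker has been killed.
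Then
\[
\EE\phi_t={x^{(i)}}^\top B_ty,\qquad
\EE\phi_t^2\le|x^{(i)}|_\Delta^2\sum_{a,c}(B_t)_{ac}y_c^2
\le|x|_\Delta^2|y|_\Delta^2\le4 .
\]
So $\sum_{t=1}^\ell\phi_t$ has variance at most $4\ell^2$. With $\OO(\ell^2/\epsilon^2)$
walkers, each processor finds its mean within $\epsilon/8$ with probability at least
$5/6$. Processor 2 then sends its rounded result to processor 1. The total cost is
$\OO(\ell^3\epsilon^{-2}\log(\NN\ell/\epsilon))$.
\end{proof}

\section{Conclusions}

We have shown that quantum Additive Schwarz has an unconditional exponential advantage in
communication for high-contrast anisotropic elasticity in the plane. When
$\sqrt\kappa\ln(1/\epsilon)\ge\log(1/h)$, the same lower bound shows that the linear
dependence of classical domain decomposition on the size of the interface cannot be
avoided. Under a discrete maximum principle, the dependence on the mesh is logarithmic
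for classical protocols as well.

These results concern communication between two subdomains in the worst case, and they do
not give a speedup in running time. The lower bound uses a large polynomial contrast,
whose exponent we have not optimized. We leave open the cases of isotropic elasticity and
of anisotropic $\mathbb Q_1$ diffusion, for which \eqref{eq:maximum} can fail. It would
also be interesting to reach the full interface size $h^{-2}$ in three dimensions, and to
treat many subdomains with a coarse space.

\end{document}
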